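\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Short Proof of Strong Consistency for\\ Entropy Regularized Power \textit{k}-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Entropy weighted power $k$-means smooths the $k$-means objective by a power mean and learns a weight for each feature. Chakraborty, Paul, Das and Xu showed that its global minimizers are strongly consistent as the sample size grows and the power tends to $-\infty$. Their argument and its successors confine the centroids to a compact set, and then cover that set to obtain a uniform law of large numbers. We give a proof that needs neither step. Once a constant is added to the objective, moving a data point by a distance $r$ changes its loss by a factor of at most $(1+r)^2$, whatever the centroids and weights. Consistency then follows from the ordinary strong law for the frequencies of finitely many cells. A few more lines replace the assumption of compact support by a finite second moment.
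\end{abstract}

\section{Introduction}

The $k$-means method \citep{macqueen} summarizes observations $\bx_1,\dots,\bx_n\in\mathbb{R}^p$ by the centroids $\bTheta=(\btheta_1,\dots,\btheta_k)$ that minimize
\begin{equation}\label{kmeans}
\frac1n\sum_{i=1}^n\min_{1\le j\le k}\|\bx_i-\btheta_j\|^2 .
\end{equation}
To escape poor local minima, \citet{xulange} replace the inner minimum by a power mean whose exponent $s$ is driven to $-\infty$. The Entropy Weighted Power $k$-means (EWP) method of \citet{ewp} combines this annealing with entropy penalized feature weights \citep{jing}. The main theorem of \citet[Theorem 4]{ewp} says that the optimal centroids and weights converge almost surely to their population counterparts as $n\to\infty$ and $s\to-\infty$. Our aim is to prove that theorem with as little machinery as possible.

The original proof follows \citet{pollard81}. It projects the centroids onto a convex hull, controls the limit in $s$ by Dini's theorem, builds brackets from nets of centroids and weights, and splits the excess risk into three terms. Its uniform law is stated for one $s$ at a time. \citet{kernel}, who treat kernel and multi-kernel versions of the method, make the law uniform in $s$ by discretizing the exponent as well. For unweighted objectives, \citet{paul21} obtain consistency together with rates from projection, covering numbers and chaining. One can shorten these arguments by quoting a general uniform law such as that of \citet{jennrich}, but the projection is still needed and the covering argument moves inside the citation.

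A second line of work exploits regularity of the loss in the data. \citet{pollard82} derives consistency of $k$-means from convergence of the empirical measure in the quadratic Wasserstein distance, and \citet{jaffe} develops this continuity viewpoint in great generality. This route can be adapted to EWP, and it is the closest to ours. It rests on the existence of good couplings between the sample and the population, which must be obtained from weak convergence and a representation theorem, or constructed from a fine partition. Our argument uses only the partition.

We borrow two further ideas. Cutting the sample space into cells on which every loss is nearly constant is classical for equicontinuous families \citep{rao}, and underlies the robustness bounds of \citet{xumannor}. Measuring error relative to a constant plus the risk appears in \citet{haussler}, and \citet{bachem} use it to treat unrestricted $k$-means centroids, by way of pseudo-dimension and a fourth moment. Our observation is that the two ideas fit together: on this relative scale, a single partition serves all centroids and all weights. This yields the following.
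\begin{itemize}
\item A complete proof of the EWP consistency theorem whose only probabilistic input is the Strong Law of Large Numbers (SLLN) for indicator variables. It uses no compactness or continuity in the parameters, and no coupling.
\item The joint limit in $(n,s)$ on a single event of probability one, for every choice of minimizers and with no relation imposed between $n$ and $s$.
\item The same conclusion for every distribution with a finite second moment.
\end{itemize}

We recall power means below. Section~\ref{setting} fixes the setting and explains the idea, Section~\ref{theory} contains the whole proof, and Section~\ref{discussion} comments on its scope.

\paragraph{Power means}
For $s<0$ and $\by\in(0,\infty)^k$, let $M_s(\by)=\big(\frac1k\sum_{j=1}^k y_j^s\big)^{1/s}$. This extends continuously to $[0,\infty)^k$ by setting $M_s(\by)=0$ when some $y_j=0$. It is nondecreasing in each coordinate.

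\section{Entropy Weighted Power \textit{k}-means}\label{setting}

\paragraph{A Motivating Example}
An example adapted from \citet[Section 3]{bachem} shows why the usual proofs must confine the centroids. Take $k=p=1$ and data uniform on $[-1,1]$. The difference between \eqref{kmeans} and its expectation $\theta^2+\frac13$ is
\[
\Big(\frac1n\sum_{i=1}^n x_i^2-\frac13\Big)-2\theta\bar x_n ,
\]
where $\bar x_n$ is the sample mean. Almost surely this is unbounded in $\theta$ for every $n$. After division by $\theta^2+\frac13$, however, it tends to zero uniformly on the whole line. We will therefore compare objectives through their ratio.

\subsection{Problem Formulation}

Let $\bx_1,\bx_2,\dots$ be independent draws from a distribution $P$ supported on a compact set $C\subset\mathbb{R}^p$, and let $P_n$ be the empirical measure of the first $n$ of them. Fix $k\ge1$ and $\lambda>0$. The parameter $z=(\bTheta,\bw)$ ranges over
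\[
\cZ=(\mathbb{R}^p)^k\times\Big\{\bw\in[0,1]^p:\ \sum_{l=1}^p w_l=1\Big\},
\]
and the weights define a seminorm by $\|\bx\|_{\bw}^2=\sum_l w_lx_l^2$. With $0\log0=0$, write the entropy penalty as
\[
h(\bw)=c+\lambda\sum_{l=1}^p w_l\log w_l ,
\]
where $c$ is a constant. The EWP objective at a power $s<0$ and the population objective are
\begin{align*}
\Phi_{n,s}(z)&=\int M_s\big(\|\bx-\btheta_1\|_{\bw}^2,\dots,\|\bx-\btheta_k\|_{\bw}^2\big)\,dP_n+h(\bw),\\
\Phi(z)&=\int\min_{1\le j\le k}\|\bx-\btheta_j\|_{\bw}^2\,dP+h(\bw).
\end{align*}
Let $z_{n,s}=(\bTheta_{n,s},\bw_{n,s})$ be any minimizer of $\Phi_{n,s}$,\footnote{The theorem takes the minimizers as given. One always exists: clipping the centroids coordinatewise to a box containing the sample does not increase $\Phi_{n,s}$, and a continuous function attains its minimum on a compact set. Nothing below uses this.} and let $z^*=(\bTheta^*,\bw^*)$ minimize $\Phi$. The only other hypothesis is the identifiability condition of \citet{ewp}:
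\begin{itemize}
\item[A1] To each neighbourhood $N$ of $z^*$ there corresponds an $\eta>0$ with $\Phi(z)>\Phi(z^*)+\eta$ for all $z\notin N$.
\end{itemize}
Because relabelling the centroids does not change $\Phi$, neighbourhoods and convergence are understood up to relabelling. The proof does not depend on this convention, since the topology enters only through A1.

\paragraph{Intuition and the choice of constant}
\citet{ewp} have $c=0$. The value of $c$ affects neither the minimizers nor A1, so we are free to take $c=1+\lambda p$. As $t\log t\ge-1$ on $[0,1]$, this gives
\begin{equation}\label{floor}
h(\bw)\ge1 .
\end{equation}
A squared distance changes quickly in absolute terms far from a centroid, and quickly in relative terms close to one. Working with ratios removes the first difficulty, and the floor \eqref{floor} removes the second.

\section{Theoretical Properties}\label{theory}

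Define the penalized loss of a point and its sample average by
\[
g_z(\bx)=\min_{1\le j\le k}\|\bx-\btheta_j\|_{\bw}^2+h(\bw),\qquad \Phi_n(z)=\int g_z\,dP_n ,
\]
so that $\Phi(z)=\int g_z\,dP$. We begin with two deterministic inequalities. The first is the standard squeeze behind the limit of power means \citep[Chapter II]{hlp}, and the second is a variant of Peetre's inequality.

\begin{thm}\label{ineq}
For all $z\in\cZ$, $s<0$ and $\bx,\bx'\in\mathbb{R}^p$,
\begin{gather}
\Phi_n(z)\le\Phi_{n,s}(z)\le k^{-1/s}\,\Phi_n(z),\label{squeeze}\\
g_z(\bx)\le\big(1+\|\bx-\bx'\|\big)^2\,g_z(\bx').\label{move}
\end{gather}
\end{thm}

\begin{proof}
If $m=\min_jy_j>0$, then $m^s/k\le\frac1k\sum_jy_j^s\le m^s$. Raising to the negative power $1/s$ gives $m\le M_s(\by)\le k^{-1/s}m$, which also holds when $m=0$. Since $h(\bw)\le k^{-1/s}h(\bw)$, averaging over the sample yields \eqref{squeeze}.

Next put $r=\|\bx-\bx'\|$ and $a=\min_j\|\bx'-\btheta_j\|_{\bw}$. As $\|\cdot\|_{\bw}\le\|\cdot\|$, the triangle inequality gives $\min_j\|\bx-\btheta_j\|_{\bw}\le a+r$. By \eqref{floor}, $g_z(\bx')\ge a^2+1\ge\max\{a,1\}$. Hence
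\[
g_z(\bx)\le g_z(\bx')+2ar+r^2\le(1+2r+r^2)\,g_z(\bx').\qedhere
\]
\end{proof}

The factor in \eqref{move} does not involve $z$. We can therefore compare the sample with the population for all $z$ at once, by counting points in cells.

\begin{thm}\label{ratio}
(Ratio SLLN) Almost surely, for every $\rho>1$ there is an $n_0$ such that
\[
\Phi(z)\le\rho^3\,\Phi_n(z)\quad\text{and}\quad\Phi_n(z)\le\rho^3\,\Phi(z)\qquad\text{for all }n\ge n_0\text{ and all }z\in\cZ .
\]
\end{thm}

\begin{proof}
Rational values of $\rho$ suffice, so we may fix $\rho$. Partition $C$ into finitely many nonempty Borel cells $A$ of diameter at most $\rho-1$. By \eqref{move}, $\sup_Ag_z\le\rho^2\inf_Ag_z$ for every cell and every $z$.

Almost surely, all observations fall in cells with $P(A)>0$, and $P_n(A)/P(A)\to1$ for each such cell by the SLLN. So from some $n_0$ on, every cell satisfies $P(A)\le\rho P_n(A)$ and $P_n(A)\le\rho P(A)$. Then, for every $z$,
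\[
\Phi(z)\le\sum_AP(A)\sup_Ag_z\le\rho^3\sum_AP_n(A)\inf_Ag_z\le\rho^3\,\Phi_n(z).
\]
Exchanging $P$ and $P_n$ gives the other inequality.
\end{proof}

The main result, Theorem 4 of \citet{ewp}, now takes one chain of inequalities.

\begin{thm}\label{main}
(Strong consistency) Assume A1. Almost surely, for every neighbourhood $N$ of $z^*$ there are $n_0$ and $s_0<0$ such that $z_{n,s}\in N$ whenever $n\ge n_0$ and $s\le s_0$. That is, $\bTheta_{n,s}\to\bTheta^*$ and $\bw_{n,s}\to\bw^*$ almost surely as $n\to\infty$ and $s\to-\infty$.
\end{thm}

\begin{proof}
Work on the event of Theorem~\ref{ratio}. Given $N$, take $\eta$ from A1. Choose $\rho>1$ with $\rho^7\Phi(z^*)\le\Phi(z^*)+\eta$, then $s_0<0$ with $k^{-1/s_0}\le\rho$, and $n_0$ as in Theorem~\ref{ratio}. For $n\ge n_0$ and $s\le s_0$, that theorem and \eqref{squeeze} give $\Phi\le\rho^3\Phi_{n,s}$ and $\Phi_{n,s}\le\rho^4\Phi$ on all of $\cZ$. Since $z_{n,s}$ minimizes $\Phi_{n,s}$,
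\begin{equation}\label{chain}
\Phi(z_{n,s})\le\rho^3\,\Phi_{n,s}(z_{n,s})\le\rho^3\,\Phi_{n,s}(z^*)\le\rho^7\,\Phi(z^*)\le\Phi(z^*)+\eta .
\end{equation}
By A1, $z_{n,s}\in N$.
\end{proof}

\paragraph{Unbounded data}
The proof of the original theorem is complete. We add an extension to the moment condition that \citet{pollard81} uses for ordinary $k$-means, which admits Gaussian mixtures, for instance. The envelope in \eqref{envelope} is an analogue of the one in \citet[Lemma 1]{bachem}.

\begin{thm}\label{moment}
Theorems \ref{ratio} and \ref{main} remain true when compact support is replaced by $\int\|\bx\|^2\,dP<\infty$.
\end{thm}

\begin{proof}
Only the proof of Theorem~\ref{ratio} used the support. Let $u(\bx)=(1+\|\bx\|)^2$, which is $P$-integrable. By \eqref{move}, $g_z(\bx)\le u(\bx)g_z(\mathbf{0})$, so $\Phi$ is finite, and also $g_z(\mathbf{0})/u(\bx')\le g_z(\bx')$. Integrating the second inequality in $\bx'$ and substituting in the first gives
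\begin{equation}\label{envelope}
g_z(\bx)\le K\,u(\bx)\,\Phi(z),\qquad K=\Big(\int\frac{dP}{u}\Big)^{-1}.
\end{equation}
Fix a rational $\epsilon\in(0,1)$ and a closed ball $B$ with $K\int_{B^c}u\,dP<\epsilon$. By the SLLN, almost surely the same inequality holds with $P_n$ for all large $n$. By \eqref{envelope}, $B^c$ then contributes at most $\epsilon\Phi(z)$ to each of $\Phi(z)$ and $\Phi_n(z)$. The cell argument of Theorem~\ref{ratio}, applied to $B$ with $\rho=1+\epsilon$, shows that eventually each of $\int_Bg_z\,dP$ and $\int_Bg_z\,dP_n$ is at most $(1+\epsilon)^3$ times the other, for all $z$. Thus almost surely, for all large $n$ and all $z$,
\[
(1-\epsilon)\,\Phi(z)\le(1+\epsilon)^3\,\Phi_n(z),\qquad \Phi_n(z)\le\big((1+\epsilon)^3+\epsilon\big)\,\Phi(z).
\]
Since $\epsilon$ can be arbitrarily small, the conclusion of Theorem~\ref{ratio} follows.
\end{proof}

\section{Discussion}\label{discussion}

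Shifting the objective by a constant turns the annealing error and the sampling error into factors close to one that do not depend on the parameters. There is then no need to know where the centroids lie. The limits in $n$ and $s$ also separate, because the threshold $n_0$ in Theorem~\ref{ratio} is determined by cell counts alone.

Several variants can be read off the proof. Without A1, \eqref{chain} still shows that $\Phi(z_{n,s})\to\Phi(z^*)$ almost surely. If $z_{n,s}$ minimizes $\Phi_{n,s}$ only to within $\delta_{n,s}\to0$, the chain gains a vanishing term $\rho^3\delta_{n,s}$ and the conclusion stands. Independence is used only through the SLLN, so stationary ergodic observations are covered by Birkhoff's theorem.

The argument is poorly suited to rates, since the number of cells can grow exponentially with $p$. For finite-sample bounds, the methods of \citet{bachem} and \citet{paul21} remain the appropriate tools. Finally, like the original theorem, our results concern global minimizers and make no claim that the EWP iteration finds one.

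\begin{thebibliography}{99}

\bibitem[Bachem et~al.(2017)]{bachem}
Bachem, O., Lucic, M., Hassani, S.~H., and Krause, A. (2017).
Uniform deviation bounds for unbounded loss functions like $k$-means.
arXiv:1702.08249.

\bibitem[Chakraborty et~al.(2020)]{ewp}
Chakraborty, S., Paul, D., Das, S., and Xu, J. (2020).
Entropy regularized power $k$-means clustering. arXiv:2001.03452.
Published as ``Entropy weighted power $k$-means clustering'', \emph{AISTATS}, PMLR 108:691--701.
Theorem numbers and comments refer to the arXiv version.

\bibitem[Hardy et~al.(1952)]{hlp}
Hardy, G.~H., Littlewood, J.~E., and P\'olya, G. (1952).
\emph{Inequalities}, 2nd edition. Cambridge University Press.

\bibitem[Haussler(1992)]{haussler}
Haussler, D. (1992).
Decision theoretic generalizations of the PAC model for neural net and other learning applications.
\emph{Information and Computation}, 100(1):78--150.

\bibitem[Jaffe(2022)]{jaffe}
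Jaffe, A.~Q. (2022).
Asymptotic theory of geometric and adaptive $k$-means clustering.
arXiv:2202.13423.

\bibitem[Jennrich(1969)]{jennrich}
Jennrich, R.~I. (1969).
Asymptotic properties of non-linear least squares estimators.
\emph{Annals of Mathematical Statistics}, 40(2):633--643.

\bibitem[Jing et~al.(2007)]{jing}
Jing, L., Ng, M.~K., and Huang, J.~Z. (2007).
An entropy weighting $k$-means algorithm for subspace clustering of high-dimensional sparse data.
\emph{IEEE Transactions on Knowledge and Data Engineering}, 19(8):1026--1041.

\bibitem[MacQueen(1967)]{macqueen}
MacQueen, J. (1967).
Some methods for classification and analysis of multivariate observations.
\emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, 1:281--297.

\bibitem[Paul et~al.(2020)]{kernel}
Paul, D., Chakraborty, S., Das, S., and Xu, J. (2020).
Kernel $k$-means, by all means: Algorithms and strong consistency.
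arXiv:2011.06461.

\bibitem[Paul et~al.(2021)]{paul21}
Paul, D., Chakraborty, S., Das, S., and Xu, J. (2021).
Uniform concentration bounds toward a unified framework for robust clustering.
\emph{Advances in Neural Information Processing Systems}, 34. arXiv:2110.14148.

\bibitem[Pollard(1981)]{pollard81}
Pollard, D. (1981).
Strong consistency of $k$-means clustering.
\emph{Annals of Statistics}, 9(1):135--140.

\bibitem[Pollard(1982)]{pollard82}
Pollard, D. (1982).
Quantization and the method of $k$-means.
\emph{IEEE Transactions on Information Theory}, 28(2):199--205.

\bibitem[Ranga~Rao(1962)]{rao}
Ranga Rao, R. (1962).
Relations between weak and uniform convergence of measures with applications.
\emph{Annals of Mathematical Statistics}, 33(2):659--680.

\bibitem[Xu and Mannor(2012)]{xumannor}
Xu, H. and Mannor, S. (2012).
Robustness and generalization.
\emph{Machine Learning}, 86(3):391--423. arXiv:1005.2243.

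\bibitem[Xu and Lange(2019)]{xulange}
Xu, J. and Lange, K. (2019).
Power $k$-means clustering.
\emph{International Conference on Machine Learning}, PMLR 97:6921--6931.

\end{thebibliography}

\end{document}
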